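\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{parskip}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{High dimensional concentration matrix estimation\\ for directed acyclic graphs with arbitrary errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the concentration matrix of a high-dimensional linear model on an unknown sparse directed acyclic graph (DAG) whose errors are independent and need not have any moments. A robust scale takes the place of the error standard deviation. For in-degree $d$ and degree $q$, our estimator has normalized entrywise error of order $q\sqrt{d\log(np)/n}$, uniformly over all error distributions with a non-degenerate scale. We assume neither faithfulness nor non-Gaussianity, and nothing about edge weights, eigenvalues or depth. For bounded degree the estimator runs in polynomial time and attains the Gaussian minimax rate. If a fraction $\eta\le0.29$ of the errors in every equation of a Gaussian model are arbitrary outliers, the additional error has the optimal order $\eta$, even though the outliers may spread to almost every entry of the data matrix. The proof rests on a symmetry of regression slopes which holds when covariances do not exist.
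\end{abstract}

\section{Introduction}

The inverse of the covariance matrix, called the concentration matrix, is a basic input for graphical modelling, discriminant analysis and causal inference. If the number of variables $p$ exceeds the sample size $n$, estimating it requires structural assumptions. R\"utimann and B\"uhlmann \cite{RB09} proposed to assume a linear model on a sparse directed acyclic graph (DAG), with both the graph and the order of the variables unknown. Their PC-DAG estimator first learns the graph and then fits a Cholesky factor. They prove entrywise consistency for Gaussian data under strong faithfulness. They also consider errors with 10\% $t_3$ or Cauchy contamination and suggest starting from a robust covariance estimate, but they support this by simulation only.

This last setting is difficult because an outlier in one structural equation is passed on to all descendants. In a deep DAG, almost every entry of the data matrix can be an outlier. Two classes of robust high-dimensional estimators are available, and neither applies. The first class relaxes Gaussianity to the existence of more than two moments \cite{CLL11,ABFL18}, or to an elliptical copula \cite{LHZ12}. The second class allows arbitrary outliers in a minority of the rows \cite{CGR18}, or in a minority of the cells of each column \cite{OC15,LT18}. Work on DAG models which avoids faithfulness assumes Gaussian or light-tailed errors \cite{GB13,LB14}. Symmetrized affine equivariant scatter matrices do respect independence \cite{NT15}, but they require $n>p$.

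One may instead try to identify the DAG from non-Gaussianity \cite{SHHK06}. The high-dimensional theory for this uses higher moments \cite{WD20}. For heavy-tailed independent component analysis there are consistency results in fixed dimension \cite{CB05}, and finite-sample results under $1+\gamma$ moments or an orthogonal mixing matrix \cite{AGNR15}. Such guarantees must deteriorate as the errors approach the Gaussian distribution \cite{SMF14}.

We show here that the concentration matrix can be estimated at the parametric rate in all of these situations by one procedure. Some errors may be Gaussian, some nearly Gaussian, and others discrete, skewed or without moments. The graph need not be identifiable, not even up to Markov equivalence. To our knowledge, no consistent high-dimensional estimator was known for this class of models. Our method does not select a DAG. It collects the sparse linear combinations of the variables which behave like error terms, and combines them by a linear program. The collection typically has false members. The main step is to show that they do no harm: the slope of any member on a true error nearly equals the slope of that error on the member.

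Several ingredients are borrowed. Symmetrization by differences is discussed in \cite{NT15}, and characteristic functions are used to measure dependence in \cite{CB05}. Our test for error terms resembles the test for exogenous variables in \cite{Shi11}. The linear program follows CLIME \cite{CLL11} and the matrix uncertainty selector \cite{RT10}. The finite differences in Appendix~\ref{app.recip} come from the classical proof of the Darmois--Skitovich theorem \cite{KLR73}; see \cite{MK24} for stability versions. Such results bound the distance to a Gaussian law, with constants that diverge for degenerate coefficients. We need a bound on the coefficients themselves which has no such divergence.

Section~\ref{model} describes the model and Section~\ref{meth} the estimator. The main theorem is in Section~\ref{consi}, and Section~\ref{robu} applies it to contaminated Gaussian errors.

\section{Linear DAG models and robust scales}\label{model}

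\subsection{Structural equations}

Let $G$ be a DAG on $\{1,\ldots,p\}$, $p\ge2$, and let $pa(i)$ be the set of parents of $i$. We consider
\begin{equation}\label{sem}
X_i=\sum_{j\in pa(i)}B_{ij}X_j+\eps_i\qquad(i=1,\ldots,p)
\end{equation}
with independent errors $\eps_1,\ldots,\eps_p$, and we put $B_{ij}=0$ for $j\notin pa(i)$. If the errors have standard deviations $\sigma_i\in(0,\infty)$, the concentration matrix is
\begin{equation}\label{theta}
\Theta=A^TA,\qquad A=\diag(\sigma_1^{-1},\ldots,\sigma_p^{-1})(I-B).
\end{equation}

\subsection{A concentration matrix without moments}

For general errors we keep formula (\ref{theta}) and let $\sigma_i$ be an M-scale. Let $\mu$ be the probability measure with density $3(1-\omega)^2$ on $[0,1]$, and put
\[
\kappa(x)=\int\cos(\omega x)\,\mu(d\omega)=\frac{6(x-\sin x)}{x^3},\qquad \rho=1-\kappa .
\]
The function $\rho$ is even, behaves like $x^2/20$ at zero and tends to $1$ at infinity. For $x>0$ we have $\rho'(x)=6x^{-4}(2x+x\cos x-3\sin x)>0$, because $x-3\sin x/(2+\cos x)$ has derivative $(1-\cos x)^2/(2+\cos x)^2$. For a random variable $y$ we write
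\[
\varphi_y(\omega)=\E\cos(\omega y),\qquad R(y)=\E\rho(y)=\int(1-\varphi_y)\,d\mu ,
\]
and $\|\cdot\|$ denotes the norm of $L^2(\mu)$. Fix a level $c\in(0,1/2)$. Define $h>0$ by $R(h(Z-Z'))=c$, where $Z,Z'$ are independent $\cN(0,1)$.

\begin{defi}[Scale and concentration matrix]\label{def}
Let $\eps_i'$ be an independent copy of $\eps_i$, and suppose that $\PP[\eps_i\neq\eps_i']>c$. The scale $\sigma_i>0$ is the unique solution of $R(h(\eps_i-\eps_i')/\sigma_i)=c$. The concentration matrix $\Theta$ is given by (\ref{theta}), and $\Sigma=\Theta^{-1}$.
\end{defi}

For Gaussian errors this is the usual definition. Suppose that the errors come from one location-scale family, as in the simulations of \cite{RB09}. Then any other notion of scale, including the standard deviation if it exists, changes $\Theta$ only by a scalar factor. In all cases $\Theta_{ij}=0$ for $i\ne j$, unless $i$ and $j$ are adjacent or have a common child. So $\Theta$ is supported on the moral graph, as in \cite{LB14}.

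\subsection{Propagation of outliers}

The entries of $\Sigma$ cannot be estimated from pairs of variables. To see this, take two independent chains $Y_i=Y_{i-1}/2+\eps_i$ and $\tilde Y_i=\tilde Y_{i-1}/2+\tilde\eps_i$ of length $k$, started at zero, with errors $(1-\eta)\cN(0,1)+\eta\cN(0,H^2)$. Add a node $X=(Y_k+\tilde Y_k)/2+sZ$ with $Z\sim\cN(0,1)$ and $s\in\{1,2\}$. Its diagonal entry in $\Theta$ is $s^{-2}$.

Condition on the first chain and on the positions of the outliers in the second. If there is at least one such outlier, $X$ is Gaussian with variance at least $4^{-k}H^2$. So the two laws of $(X,Y_i)$ differ by at most $(1-\eta)^k+o(1)$ in total variation as $H\to\infty$, and the same holds for $(X,\tilde Y_i)$. For $k\ge2\eta^{-1}\log n$ and large $H$, no statistic of two columns of the data can distinguish $s=1$ from $s=2$.

\section{Estimation based on sources}\label{meth}

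The method has two steps. We first infer a collection of possible error terms, and we then estimate $\Theta$ column by column. From observations $X^{(1)},\ldots,X^{(n)}$ we form the differences
\[
W^{(r)}=h\,(X^{(2r-1)}-X^{(2r)}),\qquad r=1,\ldots,m=\lfloor n/2\rfloor .
\]
Let $W$ be a generic difference. Every linear combination of its entries has a non-negative characteristic function. The vector $\xi=AW$ has independent symmetric entries with $R(\xi_k)=c$.

\subsection{Expressing the concentration matrix by slopes}

For $b\in\R^p$ put $U(b)=(A^T)^{-1}b$, so that $b^TW=\sum_kU_k(b)\xi_k$. Thus $U_k(b)$ is the slope of $b^TW$ on $\xi_k$, in the sense that $b^TW-U_k(b)\xi_k$ is independent of $\xi_k$. If $a_k^T$ is the $k$th row of $A$, then
\begin{equation}\label{ident}
\Theta_{\cdot j}=\sum_kA_{kj}\,a_k,\qquad \sum_kA_{kj}\,U_k(b)=b_j\quad\mbox{for all } b .
\end{equation}
So the $j$th column of $\Theta$ is a combination of the sparse vectors $a_k$, and its weights solve linear equations whose coefficients are slopes. We imitate (\ref{ident}) with a larger collection of vectors in place of the $a_k$.

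\subsection{Inferring the sources}

Let $\hat\varphi_b(\omega)=m^{-1}\sum_r\cos(\omega\,b^TW^{(r)})$ and $\hat R(b)=m^{-1}\sum_r\rho(b^TW^{(r)})$. We measure dependence by
\[
D(y,z)=\sup_{|\alpha|,|\beta|\le50}\|\varphi_{\alpha z+\beta y}-\varphi_{\alpha z}\varphi_{\beta y}\|,\qquad
\hat D(b,g)=\sup_{|\alpha|,|\beta|\le50}\|\hat\varphi_{\alpha g+\beta b}-\hat\varphi_{\alpha g}\hat\varphi_{\beta b}\| .
\]
Let $d$ be a bound on the in-degree, and let $K$ be the constant in assumption (C) below. We start from a finite list $\cB_0$ of exact fits. Choose at most $d+1$ variables and equally many of the $W^{(r)}$, such that the corresponding square submatrix of the data is invertible. For each chosen $r$, choose $z_r\in m^{-1}\mathbb{Z}\cap[-K,K]$. There is a unique $b$, supported on the chosen variables, with $b^TW^{(r)}=z_r$ for the chosen $r$. The list $\cB_0$ consists of all these vectors and zero. Algorithm~\ref{alg} selects from it.

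\begin{algorithm}[h]
\caption{Finding the sources}\label{alg}
\KwIn{Differences $W^{(1)},\ldots,W^{(m)}$, tuning parameter $\lambda$}
\KwOut{Candidates $\cB$, slopes $\hat v$, sources $\cS$}
$\cB=\{b\in\cB_0:\ |\hat R(b)-c|\le\lambda\}$\;
\ForAll{ordered pairs $b,b'\in\cB$}{
Let $\hat v(b'|b)$ minimize $\hat D(b,b'-vb)$ over $|v|\le3/2$\;}
$\cS=\{b\in\cB:\ \hat D(b,b'-\hat v(b'|b)\,b)\le\lambda\mbox{ for all }b'\in\cB\}$\;
\end{algorithm}

We call the members of $\cS$ \emph{sources}. Every candidate has a linear regression on a source with a nearly independent residual. A source need not be close to any $a_k$. For Gaussian data, for instance, every candidate has this property.

\subsection{The estimator}

For each $j$, let $\hat\gamma^{(j)}\in\R^{\cS}$ solve the following linear program in $(\gamma,t)$:
\begin{equation}\label{lp}
\mbox{minimize } t\quad\mbox{subject to}\quad\|\gamma\|_1\le t,\qquad
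\Big|\sum_{b\in\cS}\gamma_b\,\hat v(b'|b)-b'_j\Big|\le\lambda t\quad\mbox{for all }b'\in\cB .
\end{equation}
Let $\tilde\Theta$ be the matrix with columns $\sum_{b\in\cS}\hat\gamma^{(j)}_b\,b$. Our estimator is
\begin{equation}\label{est}
\hat\Theta=(\tilde\Theta+\tilde\Theta^T)/2 .
\end{equation}
Up to the breaking of ties, it is equivariant under permutation and rescaling of the variables. With the small modification in Appendix~\ref{app.comp}, it can be computed in time $(np)^{O(d)}$.

\section{Consistency}\label{consi}

Our bounds are non-asymptotic. We assume:
\begin{itemize}
\item[(A)] $X^{(1)},\ldots,X^{(n)}$ are i.i.d.\ from model (\ref{sem}), and the scales in Definition~\ref{def} exist.
\item[(B)] Every node has at most $d$ parents and at most $q$ neighbors, where $d,q\ge1$.
\item[(C)] For some $K<\infty$ and all $i$, $\ \PP[\,h|\eps_i-\eps_i'|>K\sigma_i\,]\le c-1/K$.
\item[(D)] The data may have been altered arbitrarily after sampling, but for every set of at most $2d+2$ variables, at most $\zeta n$ observations are changed in these variables.
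\end{itemize}

Assumption (C) is not a tail condition. Every distribution whose scale exists, and in particular every continuous distribution, satisfies it for some $K$. A fraction $c-1/K$ of the differences may be arbitrarily large. Some condition of this kind is needed for uniform results even for one variable. Indeed, if a fraction close to $c$ of the differences is huge, a tiny change of that fraction changes the scale by an arbitrary factor.

The main case of (D) is $\zeta=0$. Positive $\zeta$ adds rowwise or cellwise outliers to those that propagate. Acyclicity is used only for the invertibility of $I-B$, so the results also hold for graphs with feedback loops if $I-B$ is invertible.

In the sequel, constants, including those in $O(\cdot)$, depend only on $c$ and $K$ unless stated otherwise. We call $x$ \emph{standardized} if its characteristic function is non-negative, $R(x)=c$ and $\PP[|x|>K]\le c-1/K$. Each $\xi_k$ is standardized.

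For two variables with equal variances, the least squares slopes in the two directions agree. The following lemma replaces this fact.

\begin{lemma}[Reciprocity]\label{recip}
There are constants $\delta_0,C>0$ with the following property. Let $x$ be standardized, and let $e$ be independent of $x$ with a non-negative characteristic function. Let $y=ux+e$ and $z=x-vy$, where $u\in\R$ and $|v|\le2$. Suppose that, for some $0<\delta\le\delta_0$,
\[
|R(y)-c|\le\delta\qquad\mbox{and}\qquad\|\varphi_{\alpha z+\beta y}-\varphi_{\alpha z}\varphi_{\beta y}\|\le\delta\quad\mbox{for all }|\alpha|,|\beta|\le45 .
\]
Then $|u-v|\le C\delta$.
\end{lemma}

The proof is in Appendix~\ref{app.recip}. Under exact independence, the Darmois--Skitovich theorem leaves three possibilities: $x$ and $y$ are independent, proportional, or jointly Gaussian. The slopes agree in each case, for a different reason. The lemma gives a linear bound which is uniform across the transitions between these cases.

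The next lemma describes the output of Algorithm~\ref{alg}. Put
\[
\delta_n=\sqrt{\frac{d\log(np)}{n}}+\zeta .
\]

\begin{lemma}\label{slopes}
Assume (A)--(D). There are constants $C_0,\lambda_0>0$ such that for $C_0\delta_n\le\lambda\le\lambda_0$ the following holds with probability at least $1-1/(np)$. There are $\hat a_1,\ldots,\hat a_p\in\cS$ such that, for all $k$,
\begin{itemize}
\item[(i)] $U_l(\hat a_k)=1_{\{l=k\}}+O(\lambda)$ for all $l$;
\item[(ii)] $|\hat v(b|\hat a_k)-U_k(b)|\le\lambda$ for all $b\in\cB$;
\item[(iii)] $\hat v(\hat a_k|b)=U_k(b)+O(\lambda)$ for all $b\in\cS$.
\end{itemize}
\end{lemma}

This is proved in Appendix~\ref{app.slopes}, where reciprocity gives part (iii). Our main result follows.

\begin{thm}\label{main}
Assume (A)--(D) and let $C_0\delta_n\le\lambda\le\lambda_0$. Put $L_j=\sum_k|A_{kj}|$. With probability at least $1-1/(np)$, the estimator (\ref{est}) satisfies
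\[
|\hat\Theta_{ij}-\Theta_{ij}|\le C\lambda L_iL_j\qquad\mbox{for all }i,j .
\]
In particular, for $\lambda=C_0\delta_n$,
\begin{equation}\label{rate}
\max_{i,j}\frac{|\hat\Theta_{ij}-\Theta_{ij}|}{\sqrt{\Theta_{ii}\Theta_{jj}}}\le C'q\left(\sqrt{\frac{d\log(np)}{n}}+\zeta\right).
\end{equation}
The constants depend only on $c$ and $K$.
\end{thm}

\begin{proof}
We work on the event of Lemma~\ref{slopes} and fix $j$. Give weight $A_{kj}$ to $\hat a_k$ for each $k$, and take $t=L_j$. By (ii) and (\ref{ident}), this is feasible in (\ref{lp}). Hence the solution $\hat\gamma=\hat\gamma^{(j)}$ has $\|\hat\gamma\|_1\le L_j$ and meets the constraints with tolerance $\lambda L_j$. We use (iii), then the constraint for $b'=\hat a_k$, and then (i) together with (\ref{ident}):
\begin{align*}
U_k(\tilde\Theta_{\cdot j})=\sum_{b\in\cS}\hat\gamma_bU_k(b)&=\sum_{b\in\cS}\hat\gamma_b\,\hat v(\hat a_k|b)+O(\lambda L_j)\\
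&=(\hat a_k)_j+O(\lambda L_j)=A_{kj}+O(\lambda L_j).
\end{align*}
Multiplying by $A_{ki}$ and summing over $k$ gives $\tilde\Theta_{ij}=\Theta_{ij}+O(\lambda L_iL_j)$. Finally, column $j$ of $A$ has at most $q+1$ non-zero entries, so $L_j^2\le(q+1)\Theta_{jj}$.
\end{proof}

For fixed $p$, every model as in (A) satisfies (B) and (C) with some constants. So the theorem also shows that $\Theta$ is determined by the law of $X$, although $B$ need not be.

With bounded eigenvalues we obtain a sparse positive definite estimate, and bounds for $\Sigma$ and for the Kullback--Leibler loss used in \cite{RB09}.

\begin{cor}\label{losses}
In Theorem~\ref{main}, let the eigenvalues of $\Theta$ lie in $[1/M,M]$. Obtain $\check\Theta$ from $\hat\Theta$ by setting to zero all entries of modulus at most $T=CM(q+1)\lambda$. If $4M(q^2+1)T\le1$, then on the same event $\check\Theta$ is positive definite and
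\[
\|\check\Theta-\Theta\|_{op}+\|\check\Theta^{-1}-\Sigma\|_{op}=O(q^3\lambda),\qquad
\mathrm{tr}(\Sigma\check\Theta)-\log\det(\Sigma\check\Theta)-p=O(pq^4\lambda^2),
\]
with constants depending also on $M$. If all non-zero entries of $\Theta$ exceed $2T$ in modulus, then $\check\Theta$ and $\Theta$ have the same support.
\end{cor}

\begin{proof}
All entries of $\hat\Theta-\Theta$ are at most $T$ in modulus, which gives the last claim. Each row of $\check\Theta-\Theta$ has at most $q^2+1$ non-zero entries, each of modulus at most $2T$. So $\|\check\Theta-\Theta\|_{op}\le2T(q^2+1)\le1/(2M)$, and the eigenvalues of $\check\Theta$ are bounded above and below. The bound for the inverse follows, and the Kullback--Leibler loss is $O(\|\check\Theta-\Theta\|_F^2)=O(pq^2T^2)$.
\end{proof}

\section{Contaminated Gaussian errors}\label{robu}

We return to the robustness question of \cite{RB09}, now with arbitrary contamination. Replace (C) by:
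\begin{itemize}
\item[(C$'$)] The law of each $\eps_i$ is within total variation distance $\eta$ of $\cN(0,s_i^2)$, where $s_i>0$.
\end{itemize}
This includes $(1-\eta)\cN(0,s_i^2)+\eta H_i$ for any distributions $H_i$. The target is now the concentration matrix $\Theta^0=(I-B)^T\diag(s_i^{-2})(I-B)$ of the uncontaminated model. Write $\ell(\hat\Theta,\Theta^0)$ for the loss in (\ref{rate}) with $\Theta^0$ in place of $\Theta$.

\begin{thm}\label{contam}
Let $\eta\le\eta_0<1-1/\sqrt2$ and choose $c\in(2\eta_0-\eta_0^2,1/2)$.
\begin{itemize}
\item[(a)] Under (C$'$) the scales exist, and (C) holds with $K=K(c,\eta_0)$. If (A), (B) and (D) also hold and $\lambda=C_0\delta_n\le\lambda_0$, then with probability at least $1-1/(np)$,
\[
\ell(\hat\Theta,\Theta^0)\le C(c,\eta_0)\,(\eta+q\delta_n).
\]
\item[(b)] Let $p\ge16$ and $\log p\le n$. For every estimator there is a model satisfying (C$'$), with the empty graph and $\zeta=0$, in which its loss is at least $c'(\eta+\sqrt{\log p/n})$ with probability at least $1/2$. Here $c'>0$ is an absolute constant.
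\end{itemize}
\end{thm}

\begin{proof}
(a) The law of $\eps_i-\eps_i'$ is within $\bar\eta=2\eta-\eta^2<c$ of $\cN(0,2s_i^2)$. Hence $\PP[\eps_i\ne\eps_i']\ge1-\bar\eta>c$. The function $g(t)=R(th(Z-Z'))$ increases from $0$ to $1$ on $(0,\infty)$, with a positive continuous derivative and $g(1)=c$. By Definition~\ref{def}, $|g(s_i/\sigma_i)-c|\le\bar\eta$. The interval $[c-\bar\eta,c+\bar\eta]$ lies in a compact subset of $(0,1)$ determined by $c$ and $\eta_0$. So $s_i^2/\sigma_i^2=1+O(\eta)$, with constants depending on $c$ and $\eta_0$. The probability in (C) is then at most $2\eta_0-\eta_0^2$ plus a Gaussian tail, so (C) holds for large $K$. By the Cauchy--Schwarz inequality, $\ell(\Theta,\Theta^0)\le\max_i|s_i^2/\sigma_i^2-1|=O(\eta)$. Now apply Theorem~\ref{main}.

(b) The density of $\cN(0,(1+\eta)^2)$ is at least $(1+\eta)^{-1}$ times that of $\cN(0,1)$. So $\cN(0,I)$ satisfies (C$'$) both for $\Theta^0=I$ and for $\Theta^0=(1+\eta)^{-2}I$. This gives the term $\eta$. Next take the $p$ Gaussian models in which one variance equals $1+t$, with $t=\sqrt{\log p/n}$, and the others equal $1$. For $n$ observations, each has Kullback--Leibler divergence at most $nt^2/4$ from $\cN(0,I)$. By Fano's inequality, they cannot be told apart with error probability below $1/2$. Any two of their concentration matrices differ by at least $t/2$ in some entry.
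\end{proof}

The term $\eta$ in (a) is not multiplied by the degree, the depth or the dimension, and the estimator needs only the upper bound $\eta_0$. For bounded degree, $\zeta=0$ and $p\ge n^a$ with fixed $a>0$, the two bounds match. The minimax rate is then $\eta+\sqrt{\log p/n}$. Taking $\eta=0$ shows that (\ref{rate}) is optimal in the same regime, already for Gaussian errors.

\section{Summary and Discussion}

For linear models on a DAG of bounded degree, independence of the errors and a non-degenerate scale suffice to estimate the concentration matrix at the Gaussian rate. Moments, faithfulness and identifiability of the graph are not needed. For the error distributions simulated in \cite{RB09}, the estimator recovers the uncontaminated concentration matrix up to a scalar, so the partial correlations given all other variables are estimated consistently. Under arbitrary contamination, the bias has the smallest possible order.

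The results have limitations. We do not know whether the dependence on $d$ and $q$ is optimal. For $d=q$, consistency in (\ref{rate}) needs $q^3\log(np)=o(n)$, which is more restrictive than the sparsity assumption in \cite{RB09}. The constants are not explicit, because Lemma~\ref{positive} uses compactness. Finally, the running time is polynomial for fixed $d$ but too large for direct use, and we report no simulations. The proof needs the list $\cB_0$ only through Lemma~\ref{list}, so any shorter list of sparse vectors with that property would serve equally well.

\section*{Appendix}
\appendix

\section{Proof of Lemma \ref{recip}}\label{app.recip}

We first collect some properties of $R$.

\begin{lemma}\label{basic}
Let $x,e,y$ have non-negative characteristic functions.
\begin{itemize}
\item[(i)] If $x$ and $e$ are independent, then $\varphi_e\ge\varphi_{x+e}$ and $R(x)\le R(x+e)\le R(x)+R(e)$.
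\item[(ii)] For fixed $s>0$, $R(sy)$ and $R(y)$ agree up to factors depending only on $s$. Moreover, $R(ty)-R(y)=O(|t-1|)$ for $t\in[1/2,2]$.
\item[(iii)] There is a constant $c_1>0$ such that every standardized $x$ satisfies
\[
\PP[c_1\le|x|\le K]\ge\frac1{2K},\qquad R(t'x)-R(tx)\ge c_1(t'-t)\quad(1/2\le t\le t'\le2).
\]
\item[(iv)] There are constants $s_0\in(0,1/6]$ and $\pi_0>0$ such that $R(y)\le(2c+1)/4$ implies $\varphi_y\ge\pi_0$ on $[-75s_0,75s_0]$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from $\varphi_{x+e}=\varphi_x\varphi_e$, with both factors in $[0,1]$. Part (ii) holds because $\rho(x)$ is comparable to $\min(1,x^2)$ and $x\rho'(x)$ is bounded.

For (iii), note that $\E[\rho(x);|x|\le K]\ge1/K$. This gives the first claim as soon as $\rho(c_1)\le1/(2K)$. The ratio $x\rho'(tx)/\rho(x)$ extends to a positive continuous function on $\{|x|\le K,\ 1/2\le t\le2\}$. Together with the monotonicity of $\rho$, this gives the second claim.

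For (iv), choose $M$ so large that $c_2=(2c+1)/(4\rho(M))<1/2$. Then $\PP[|y|>M]\le c_2$, and hence $\varphi_y(t)\ge1-2c_2-t^2M^2/2$.
\end{proof}

Since $R(tx)$ is monotone in $|t|$, part (iii) shows that for standardized $x$ and small $\delta$,
\begin{equation}\label{regular}
R(tx)\le c+\delta\ \Rightarrow\ |t|\le1+O(\delta),\qquad |R(tx)-c|\le\delta\ \Rightarrow\ |t|=1+O(\delta).
\end{equation}

For a function $F$ of a real variable with values in $L^2(\mu)$, we measure the distance to a quadratic by
\[
N(F)=\sup_{|t|\le3}\|F(t)-t^2F(1)\| .
\]

\begin{lemma}\label{four}
Let $\ell_0,\ldots,\ell_3$ be linear forms on $\R^2$, each with coefficients in $[-2,2]$ and with one coefficient equal to $1$. Let $F_0,\ldots,F_3$ be bounded $L^2(\mu)$-valued functions, with $F_0$ even and $F_0(0)=0$. If $\|\sum_iF_i(\ell_i(w))\|\le\delta$ for all $w\in[-15,15]^2$, then
\[
N(F_0)\prod_{i=1}^3|\det(\ell_0,\ell_i)|=O(\delta).
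\]
\end{lemma}

\begin{proof}
Let $\Delta_i=|\det(\ell_0,\ell_i)|\le8$; we may assume that all $\Delta_i>0$. There is $w_i\in[-2,2]^2$ with $\ell_i(w_i)=0$ and $\ell_0(w_i)=\Delta_i$. Every $t\in[-9,9]$ equals $\ell_0(w)$ for some $w\in[-9,9]^2$. At this $w$, take three successive differences with steps $s_iw_i$, where $|s_i|\le1$. They remove $F_1,F_2,F_3$. With $\nabla_aF(t)=F(t+a)-F(t)$, we get
\[
\|\nabla_{t_1}\nabla_{t_2}\nabla_{t_3}F_0(t)\|\le8\delta\qquad(|t|\le9,\ |t_i|\le\Delta_i).
\]
A step $|t_i|\le3$ splits into $\lceil3/\Delta_i\rceil\le11/\Delta_i$ equal steps of length at most $\Delta_i$. By telescoping,
\[
\|\nabla_{t_1}\nabla_{t_2}\nabla_{t_3}F_0(0)\|\le\delta':=8\cdot11^3\,\delta/(\Delta_1\Delta_2\Delta_3)\qquad(|t_i|\le3).
\]
Put $g(t)=F_0(t)-t^2F_0(3)/9$, so that $g(0)=g(3)=0$. The steps $(a,b,-b)$ give
\[
\|g(a+b)+g(a-b)-2g(a)-2g(b)\|\le\delta' .
\]
We finish with a standard stability argument for this equation. Let $M=\sup_{[0,3]}\|g\|$. For $t\in[0,3/2]$, the choice $a=b=t$ yields $\|g(t)\|\le(M+\delta')/4$. For $t\in[3/2,3]$, the choice $a=t$, $b=3-t$ then yields $\|g(t)\|\le3(M+\delta')/4$. Hence $M\le3\delta'$ and $N(F_0)=N(g)\le30\delta'$.
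\end{proof}

\begin{lemma}\label{positive}
There are constants $\nu,\pi_1>0$ with the following property. Let $y$ be symmetric with $\varphi_y\ge\pi_0$ on $[-3s_0,3s_0]$, and let $F(t)=-\log\varphi_{s_0ty}$. If $N(F)\le\nu$, then $\varphi_y\ge\pi_1$ on $[-75,75]$.
\end{lemma}

\begin{proof}
Otherwise there are such $y_j$ with $N(F_j)\le1/j$ and $\min_{[-75,75]}\varphi_{y_j}<1/j$. For $0<t\le1$,
\[
\rho(1)\,\PP[\,s_0t|y_j|>1\,]\le R(s_0ty_j)\le\|F_j(t)\|\le t^2\log(1/\pi_0)+1/j ,
\]
so the sequence is tight. Along a subsequence, $\varphi_{y_j}$ converges locally uniformly to a characteristic function $\varphi$. By continuity, $\log\varphi(s_0t\omega)=t^2\log\varphi(s_0\omega)$ for all $|t|\le3$ and $\omega\in[0,1]$. Taking $\omega=1$ shows that $\varphi$ agrees near zero with a possibly degenerate Gaussian characteristic function. The limit law thus has Gaussian moments and is Gaussian. So $\varphi>0$ everywhere, a contradiction.
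\end{proof}

\begin{proof}[Proof of Lemma \ref{recip}]
We take $\delta_0$ small. Since $R(ux)\le R(y)$, (\ref{regular}) gives $|u|\le2$. Put $\theta=1-uv$, so that $|\theta|\le5$ and $z=\theta x-ve$.

Call $s\in\{s_0,1\}$ \emph{admissible} if $\varphi_x$ and $\varphi_y$ are at least $\min(\pi_0,\pi_1)$ on $[-75s,75s]$. By Lemma~\ref{basic}(iv), $s_0$ is admissible. For admissible $s$ define $F_x(t)=-\log\varphi_{stx}\in L^2(\mu)$, and define $F_y,F_e,F_z$ in the same way. We have $\varphi_e\ge\varphi_y$ and $\varphi_z(t)=\varphi_x(\theta t)\varphi_e(vt)$. So $F_x,F_y,F_e$ for $|t|\le75$, and $F_z$ for $|t|\le15$, are continuous, even, non-negative and bounded pointwise by a constant.

Now $ax+by=(a+ub)x+be=az+(b+va)y$. Taking logarithms in the hypothesis gives, in norm,
\begin{equation}\label{pexider}
F_x(a+ub)+F_e(b)-F_z(a)-F_y(b+va)=O(\delta)\qquad(|a|,|b|\le15).
\end{equation}
Lemma~\ref{four}, for the forms $(1,u)$, $(0,1)$, $(1,0)$ and $(v,1)$, yields
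\begin{equation}\label{quad}
|u\theta|\,N(F_x)+|v\theta|\,N(F_y)+|v|\,N(F_e)=O(\delta).
\end{equation}
By (\ref{quad}) for $s=s_0$ and Lemma~\ref{positive}, there is a constant $M$ such that
\begin{equation}\label{adm}
s=1\mbox{ is admissible whenever }|\theta|\min(|u|,|v|)\ge M\delta .
\end{equation}

\emph{Case 1: $|\theta|\ge1/2$.} Multiply (\ref{pexider}) by $\sign(a)\sign(b)$ and integrate over $[-1,1]^2$. The terms $F_e$ and $F_z$ drop out. Write $F_x(t)=t^2F_x(1)+g(t)$. The quadratic part contributes $2uF_x(1)$. Since $g$ is even, $\int_{-1}^1\sign(a)g(a)\,da=0$. Shifting the argument of $g$ by $ub$ changes this integral by at most $4|u|N(F_x)$ in norm, which is $O(\delta)$ by (\ref{quad}). The term $F_y$ is treated in the same way. Thus, for admissible $s$,
\begin{equation}\label{linear}
uF_x(1)-vF_y(1)=O(\delta).
\end{equation}
Take first $s=s_0$. We have $\|F_x(1)\|\ge R(s_0x)$ and $\|F_y(1)\|\ge R(s_0y)$. By Lemma~\ref{basic}(ii), both norms therefore lie between positive constants. So if $\min(|u|,|v|)\le2M\delta$, then (\ref{linear}) shows that both $u$ and $v$ are $O(\delta)$, and we are done.

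Otherwise we may take $s=1$, by (\ref{adm}). Write $P=F_x(1)$ and $Q=F_y(1)$. Then $\int e^{-P}d\mu=1-c$ and $\int e^{-Q}d\mu=1-c+O(\delta)$. Suppose that $|v|\le|u|$ and put $t=v/u\in[-1,1]$. By (\ref{linear}), $P=tQ+O(\delta/|u|)$. Hence
\[
(1-t)\int Qe^{-Q}d\mu\le\int(e^{-tQ}-e^{-Q})\,d\mu=O(\delta/|u|).
\]
The integral on the left is bounded below by a positive constant, because $Q$ is bounded and $\int Q\,d\mu\ge R(y)\ge c/2$. So $|u-v|=|u|(1-t)=O(\delta)$. If $|u|\le|v|$, exchange the roles of $(u,P)$ and $(v,Q)$.

\emph{Case 2: $|\theta|<1/2$.} Here $1/2<uv<3/2$. After changing the signs of $y,e,u,v$ if necessary, we have $u,v\in[1/4,2]$. By (\ref{quad}), $N(F_e)=O(\delta)$. Let $\alpha,\beta\ge0$ with $\beta+v\alpha\le3$. Subtract the two instances of (\ref{pexider}) with $(a,b)=(\pm\alpha,\beta\mp v\alpha)$. For admissible $s$ this gives
\begin{equation}\label{step}
\begin{split}
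F_x(u\beta+\theta\alpha)-F_x(u\beta-\theta\alpha)&=F_e(\beta+v\alpha)-F_e(\beta-v\alpha)+O(\delta)\\
&=4v\alpha\beta\,F_e(1)+O(\delta).
\end{split}
\end{equation}

Suppose first that $|\theta|\le4M\delta$. Take $s=s_0$ and $\alpha=1$, and integrate (\ref{step}) over $\beta\in[0,1]$. The left side becomes $O(|\theta|)$, since $F_x$ is bounded. So $R(s_0e)\le\|F_e(1)\|=O(\delta)$. By Lemma~\ref{basic}(i) and (ii), $R(e)=O(\delta)$ and $R(ux)=c+O(\delta)$. Now (\ref{regular}) gives $u=1+O(\delta)$, and then $v=(1-\theta)/u=1+O(\delta)$.

Finally let $|\theta|>4M\delta$. By (\ref{adm}) we may take $s=1$. Put
\[
w=\sqrt{u/v},\qquad\beta=\frac{w+u}{2u},\qquad\alpha=\frac{w^2}{2(w+u)} .
\]
Then $4v\alpha\beta=1$ and $\beta=(1+(uv)^{-1/2})/2\in[1/2,3/2]$, so $\beta+v\alpha\le2$. Since $\theta=1-u^2/w^2$, we have $u\beta+\theta\alpha=w$ and $u\beta-\theta\alpha=u$. So (\ref{step}) reads
\[
F_x(w)=F_x(u)+F_e(1)+O(\delta)=F_y(1)+O(\delta).
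\]
It follows that $R(wx)=R(y)+O(\delta)=c+O(\delta)$. By (\ref{regular}), $w=1+O(\delta)$, and hence $u-v=v(w^2-1)=O(\delta)$.
\end{proof}

\section{Proof of Lemma \ref{slopes}}\label{app.slopes}

We write $\delta=\delta_n$ and assume that it is below a small constant. Empirical quantities refer to the possibly altered data, and $W$ refers to the model.

\begin{lemma}\label{unif}
With probability at least $1-1/(np)$ the following hold.
\begin{itemize}
\item[(i)] $\|\hat\varphi_b-\varphi_{b^TW}\|=O(\delta)$, uniformly over all $b$ with at most $2d+2$ non-zero entries.
\item[(ii)] The empirical frequency and the probability of $\{|a^TW|\le K,\ |g^TW|>\delta\}$ differ by $O(\delta)$, uniformly over all $a,g$ with at most $d+1$ non-zero entries each.
\end{itemize}
\end{lemma}

\begin{proof}
The alterations in (D) change each empirical quantity by $O(\zeta)$, so it suffices to treat unaltered data. Put $k=2d+2$. We use that $J$ affine functions on $\R^k$ have at most $(2J+1)^k$ sign patterns.

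(i) By symmetrization, the expected supremum is at most $2\,\E\sup_bS(b)$, where
\[
S(b)=\Big\|\frac1m\sum_r\varsigma_r\cos(\,\cdot\;b^TW^{(r)})\Big\|
\]
and the $\varsigma_r$ are independent random signs. Condition on the data. We have
\[
S(b)^2=\frac1{2m^2}\sum_{r,r'}\varsigma_r\varsigma_{r'}\Big[\kappa\big(b^T(W^{(r)}-W^{(r')})\big)+\kappa\big(b^T(W^{(r)}+W^{(r')})\big)\Big].
\]
The sets $\{\kappa>j/m\}$, $0<j<m$, are intervals. For a fixed support, the signs of at most $4m^3$ affine functions of $b$ therefore determine all these values of $\kappa$ up to $1/m$. So there are at most $J'=p^k(8m^3+1)^k$ vectors, not depending on the $\varsigma_r$, such that $\sup_bS(b)$ exceeds the maximum over them by at most $m^{-1/2}$.

For fixed $b$, $\E S(b)\le m^{-1/2}$, and $S(b)$ changes by at most $2/m$ if one sign is changed. By the bounded differences inequality \cite{DL01}, $S(b)-\E S(b)$ is sub-Gaussian with variance proxy $1/m$. Hence $\E\sup_bS(b)\le(2+\sqrt{2\log J'})/\sqrt m=O(\delta)$.

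(ii) The sets in question pick out at most $(p(4m+1))^{k}$ subsets of any $m$ points. By the Vapnik--Chervonenkis inequality \cite{DL01}, the expected supremum is $O(\delta)$.

Both suprema change by at most $2/m$ if one $W^{(r)}$ is changed. Another application of the bounded differences inequality completes the proof.
\end{proof}

From now on we work on the event of Lemma~\ref{unif}. Data-dependent vectors are held fixed in statements about $W$. For all vectors occurring in Algorithm~\ref{alg},
\begin{equation}\label{emp}
\hat R(b)=R(b^TW)+O(\delta),\qquad\hat D(b,g)=D(b^TW,g^TW)+O(\delta).
\end{equation}

\begin{lemma}\label{list}
For each $k$ there is $\hat a_k\in\cB_0$ such that $\tau_k=U_k(\hat a_k)$ and $e_k=\sum_{l\ne k}U_l(\hat a_k)\xi_l$ satisfy
\[
\tau_k=1+O(\delta),\qquad\E\min(1,|e_k|)=O(\delta),\qquad U_l(\hat a_k)=O(\delta)\quad(l\ne k).
\]
\end{lemma}

\begin{proof}
Consider the submatrix of the data with rows $I=\{r:|a_k^TW^{(r)}|\le K\}$ and with columns in the support of $a_k$. Choose columns $T$ which form a basis of its column space. Then choose $|T|$ rows $I_0\subseteq I$ which maximize the modulus of the determinant on these columns. By Cramer's rule, every row of the submatrix is a combination of the rows in $I_0$ with coefficients in $[-1,1]$.

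Let $\hat a_k\in\cB_0$ be the fit on $T$ and $I_0$ whose values $z_r$ are the numbers $a_k^TW^{(r)}$, rounded towards zero. If $T$ is empty, put $\hat a_k=0$. Then $|(\hat a_k-a_k)^TW^{(r)}|\le(d+1)/m\le\delta$ for all $r\in I$. With $t=\tau_k-1$, Lemma~\ref{unif}(ii) gives
\[
\PP[\,|\xi_k|\le K,\ |t\xi_k+e_k|>\delta\,]=O(\delta).
\]
As $\xi_k$ is symmetric and independent of $e_k$, the same holds with $-t$ in place of $t$. Hence
\[
\PP[\,|\xi_k|\le K,\ |t\xi_k|+|e_k|>\delta\,]=O(\delta).
\]
By Lemma~\ref{basic}(iii), this forces $c_1|t|\le\delta$. Since $\PP[|\xi_k|\le K]\ge1/2$, independence also gives $\PP[|e_k|>\delta]=O(\delta)$, which implies the second claim. For $l\neq k$, the symmetry of $\xi_l$ and Lemma~\ref{basic}(iii) give $\PP[\,|e_k|\ge c_1|U_l(\hat a_k)|\,]\ge1/(4K)$. So $c_1|U_l(\hat a_k)|\le\delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{slopes}]
We choose $\lambda_0$ small and $C_0$ large. The constants in the terms $O(\delta)$ below do not depend on $C_0$. Take $\hat a_k$ from Lemma~\ref{list}. Then (i) holds, and we may assume that $\tau_k\in[0.9,1.1]$.

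For any random variable $w$ and any real $t$,
\[
\|\varphi_{w+te_k}-\varphi_w\|\le\max(2,|t|)\,\E\min(1,|e_k|).
\]
So in all values of $R$ and $D$ below, we may replace $\hat a_k^TW=\tau_k\xi_k+e_k$ by $\tau_k\xi_k$ at a cost $O(\delta)$. In particular $\hat R(\hat a_k)=c+O(\delta)$, by (\ref{emp}) and Lemma~\ref{basic}(ii). Thus $\hat a_k\in\cB$.

Let $b\in\cB$ and write $y=b^TW=u\xi_k+e$, where $u=U_k(b)$ and $e$ is independent of $\xi_k$. By (\ref{emp}), $|R(y)-c|\le2\lambda$. Lemma~\ref{basic}(i) and (\ref{regular}) give $|u|\le5/4$.

\emph{Proof that $\hat a_k\in\cS$, and of (ii).} For $|v|\le3/2$,
\[
\hat D(\hat a_k,b-v\hat a_k)=D\big(\tau_k\xi_k,\,(u-v\tau_k)\xi_k+e\big)+O(\delta).
\]
The value $v=u/\tau_k$ is allowed, and it makes the first term on the right zero. So the minimum is $O(\delta)\le\lambda$. As $b$ was arbitrary, $\hat a_k\in\cS$.

Put $t=u-\hat v(b|\hat a_k)\tau_k$. Then $|t|\le3$ and $D(\tau_k\xi_k,t\xi_k+e)=O(\delta)$. In the definition of $D$, take $\beta=1/\tau_k$ and $\alpha=\pm s_0$. The product term is the same for both signs, so
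\[
\big\|(\varphi_{(1+s_0t)\xi_k}-\varphi_{(1-s_0t)\xi_k})\,\varphi_{s_0e}\big\|=O(\delta).
\]
By Lemma~\ref{basic}(i) and (iv), $\varphi_{s_0e}\ge\varphi_{s_0y}\ge\pi_0$ on $[0,1]$. Hence $R((1+s_0t)\xi_k)-R((1-s_0t)\xi_k)=O(\delta)$. Since $|s_0t|\le1/2$, Lemma~\ref{basic}(iii) gives $t=O(\delta)$. So $|\hat v(b|\hat a_k)-u|=O(\delta)\le\lambda$.

\emph{Proof of (iii).} Let $b\in\cS$ and $v=\hat v(\hat a_k|b)/\tau_k$, so that $|v|\le2$. Since $b$ passes the test against $b'=\hat a_k$, we have $D(y,\tau_k(\xi_k-vy))\le\lambda+O(\delta)\le2\lambda$. As $45/\tau_k\le50$, Lemma~\ref{recip} applies with $x=\xi_k$ and with $2\lambda$ in place of $\delta$. It gives $v=u+O(\lambda)$, and hence $\hat v(\hat a_k|b)=u+O(\lambda)$.
\end{proof}

\section{Computation of the estimator}\label{app.comp}

For fixed $K$, the list $\cB_0$ and the linear programs (\ref{lp}) have size $(np)^{O(d)}$. It remains to consider line 3 of Algorithm~\ref{alg}. The squared norm in $\hat D(b,b'-vb)$ is a linear combination of $m^{O(1)}$ values of $\kappa$, with total absolute weight at most $4$. Their arguments are polynomials of degree at most two in $(\alpha,\beta,v)$.

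Replace $\kappa$ by a step function with $O(m)$ rational breakpoints and uniform error at most $1/m$, and take the positive part of the resulting sum. This changes $\hat D$ by at most $2/\sqrt m$, so (\ref{emp}) and all proofs remain valid. The modified sum depends only on the signs of $m^{O(1)}$ quadratic polynomials in three variables. A cylindrical algebraic decomposition, which takes polynomial time in fixed dimension \cite{BPR06}, then gives the minimum over $v$ of the maximum over $(\alpha,\beta)$. Before solving (\ref{lp}), the slopes may be rounded to multiples of $1/m$, which does not affect Lemma~\ref{slopes}. For data given in finite precision, the total time is $(np)^{O(d)}$ times a polynomial in the number of digits.

\end{document}
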